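# First Fit Decreasing Becomes Monotone at 72/61

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of indivisible chores with positive additive costs. Huang and Segal-Halevi proved that the algorithm HFFD, for agents with different costs, has the same worst-case ratio as First Fit Decreasing (FFD) for identical agents. We ask when this reduction holds instance by instance. Suppose that every agent has a threshold of at least $\alpha$ times her maximin share, and that FFD succeeds on her own costs with that threshold. Must HFFD succeed?

We show that the answer is yes for all numbers of agents if and only if $\alpha\ge 72/61$. For every $n\ge35$, the same constant is the exact point at which FFD with $n$ bins becomes monotone. This disproves the conjecture that monotonicity holds from $8/7$ on. Since $72/61<13/11$, the intended consequence of that conjecture is nevertheless true: for integer costs, HFFD with binary search finds a $13/11$-maximin-share allocation in polynomial time, with no $\epsilon$ loss.

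## 1 Introduction

A set of chores has to be divided among $n$ agents, who may disagree about their costs. The *maximin share* (MMS) of an agent is the smallest number $\mu$ such that, by her costs, the chores can be split into $n$ bundles of cost at most $\mu$. It is the optimal makespan of a scheduling problem on $n$ identical machines.

The algorithm Heterogeneous First Fit Decreasing (HFFD) of Huang and Lu [6] receives a threshold from each agent and tries to allocate all chores within these thresholds. For identical agents it is the classical FFD algorithm. Huang and Segal-Halevi [7] showed that a bad instance for HFFD can be converted into a bad instance for FFD. Hence thresholds of $13/11$ times the MMS always suffice.

Their conversion removes bundles and changes costs, so it says little about the instance at hand. An agent cannot efficiently compute her MMS, but she can run FFD on her own costs. We say that her threshold *passes the test* if this run fits all chores into $n$ bins. It is known that HFFD may fail although all thresholds pass the test [6, 7]. How far above the MMS does this phenomenon persist? Does it last until $13/11$, where the test becomes trivial, or is there an earlier point at which the test becomes reliable?

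We show that there is such a point, and we find it exactly.

### 1.1 Our contribution

Throughout, costs are positive and additive. As usual, HFFD is run on instances in which all agents rank the chores in the same order.

**Theorem 1.**

(a) If every agent's threshold passes the test and is at least $\frac{72}{61}$ times her MMS, then HFFD allocates all chores.

(b) For every $\alpha<\frac{72}{61}$, there is an instance with 35 agents in which every threshold passes the test and is at least $\alpha$ times the agent's MMS, but HFFD fails however ties are broken.

Behind this result is a property of FFD that is called *monotonicity* in [7]. Informally, if FFD succeeds at $\alpha$ times the MMS, then so does every process that fills each bin at least as greedily. *Weak monotonicity* only requires that FFD also succeed at all larger thresholds.

**Theorem 2.**

(a) FFD is monotone for every $n$ and every $\alpha\ge\frac{72}{61}$.

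(b) For every $n\ge35$ and $1\le\alpha<\frac{72}{61}$, FFD is not even weakly monotone.

(c) For every $n$, monotonicity at $\alpha\ge1$ implies monotonicity at every larger ratio.

Part (b) disproves Conjecture 1 of [7], which asserts monotonicity for all $\alpha\ge8/7$. Part (c) answers the closing question of that paper. Part (a) does not follow from the approximation ratio of FFD: we have $72/61\approx1.1803$, and FFD can fail at ratios arbitrarily close to $13/11\approx1.1818$ [3].

Theorems 1(b), 2(b) and 2(c) are proved in Section 3. Theorems 1(a) and 2(a) are proved in Section 4.

Huang and Segal-Halevi gave a $(13/11+\epsilon)$-approximation algorithm. They observed that monotonicity from any constant below $13/11$ would remove the $\epsilon$. Theorem 2(a) supplies such a constant.

**Theorem 3.** For positive integer costs, a $\frac{13}{11}$-MMS allocation can be found in polynomial time, using $O(n)$ runs of HFFD and $O(n\log V)$ runs of FFD. Here $V$ is the largest total cost of an agent.

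Theorem 3 is proved in Section 5.

### 1.2 Related Work

**Job scheduling.** Coffman, Garey and Johnson [1] introduced MultiFit, which runs FFD inside a binary search. Friesen [3] showed that its ratio is at least $13/11$, and Yue [13] gave the matching upper bound. The number $72/61$ has appeared before, as the ratio of a modification of MultiFit due to Friesen and Langston [4]. Their theorem concerns a different algorithm, and we do not use it. The core of our counter-example follows the pattern of the worst-case instances in this line of work.

**Anomalies.** That FFD can fail after its bins are enlarged was already noted in [1]. Murgolo [11] and Segal-Halevi [12] studied the related anomaly in which items shrink. The results closest to ours are the following. Monotonicity holds for $n=2$, and for $n=3$ with $\alpha\ge10/9$ [7]. It also holds at every threshold for factored and for bivalued costs [5]. For general costs and unrestricted $n$, we know of no earlier monotonicity result below $13/11$.

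**Chores.** The best MMS guarantee that we know of for an arbitrary number of agents is $13/11$ [7], and no guarantee below $31/30$ is possible [2]. For fixed $\epsilon>0$ and sufficiently large $n$, a $(1+\epsilon)$-MMS allocation can be computed in polynomial time [9]. Lin, Liu, Tao and Zhou [10] implement HFFD with comparison queries. They raise the last agent's threshold from one bundle cost to the next in a compressed instance.

### 1.3 Overview of the Technique

The main work is the proof of Theorem 2(a). We scale the threshold to 72, so that the MMS is at most 61, and proceed in two steps.

1) We take a failing run that follows FFD for as long as possible. At its first deviation, it takes one chore where FFD takes at least two. Hence a long interval of costs is missing from all later bundles. In the main case, deleting the deviating bundle also leaves one part of the MMS partition with cost below 50.

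2) We give integer weights to the chores so that each part of the MMS partition weighs at most 60, and all but a few bundles weigh at least 60. The missing interval limits the total shortfall of these few bundles to 21. The unallocated chore and the cheap part together require a shortfall of at least 22.

Weight functions and the removal of dominated parts are standard tools [1, 3, 7, 8]. The new ingredient is the structure extracted in the first step, which keeps the weight argument short.

## 2 Preliminaries

### 2.1 Agents and Chores

Let $M$ be the set of chores, and let $v_i$ be the cost function of agent $i$. We write $\mathrm{MMS}_i$ for her maximin share with $n$ bundles. An *$\alpha$-MMS allocation* assigns all chores, and gives each agent $i$ a cost of at most $\alpha\cdot\mathrm{MMS}_i$.

We assume that there is an ordering of $M$ along which every $v_i$ is nonincreasing. The problem of finding an $\alpha$-MMS allocation reduces to this case in polynomial time [6].

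When only one cost function $v$ is involved, we identify a chore with its cost and treat bundles as multisets.

### 2.2 FFD and HFFD

FFD with threshold $\tau$ builds $n$ bundles, one after another. For each bundle, it scans the remaining chores from largest to smallest, and adds every chore that keeps the cost at most $\tau$. It *succeeds* if no chore is left.

HFFD with thresholds $h_1,\dots,h_n$ performs the same scan. It adds a chore whenever the enlarged bundle costs at most $h_i$ for some remaining agent $i$. The finished bundle goes to any remaining agent whose threshold it meets, and she leaves. The *last agent* is the one who receives the $n$-th bundle.

### 2.3 First Fit Valid collections

Fix a cost function $v$ and a threshold $\tau$. A *collection* is a sequence $A_1,\dots,A_n$ of disjoint bundles. It is *complete* if it covers $M$. A chore is *later than* $A_k$ if it is not in $A_1\cup\dots\cup A_k$. Bundles are compared lexicographically, by listing their costs in nonincreasing order and padding with zeros.

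The next two definitions are from [7], except that in the first we do not require $\tau$ to be at least the MMS.

**Definition 1.** A collection is *First Fit Valid* (FFV) if each $A_k$ is lexicographically at least as large as every subset of $M\setminus(A_1\cup\dots\cup A_{k-1})$ of cost at most $\tau$. The bundles themselves may cost more than $\tau$.

**Definition 2.** Consider all instances on which FFD with $n$ bundles succeeds at $\tau=\alpha\cdot\mathrm{MMS}$. FFD is *monotone* for $\alpha$ and $n$ if, on each of them, every FFV collection of $n$ bundles for $\tau$ is complete. It is *weakly monotone* if, on each of them, it also succeeds at every threshold above $\tau$.

We use a local form of Definition 1. A bundle *blocks* a chore $x$ if its chores of cost at least $x$ have total cost greater than $\tau-x$.

**Lemma 1.** A collection is FFV if and only if every bundle blocks every later chore.

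*Proof.* Suppose that $A_k$ does not block a later chore $x$. Then $x$, together with the chores of $A_k$ of cost at least $x$, is a lexicographically larger set of cost at most $\tau$.

Conversely, let $B$ be a lexicographically larger set of available chores with $v(B)\le\tau$. Let $x$ be its entry at the first position where it differs from $A_k$. Then $B$ has more chores of cost $x$ than $A_k$ does, so some later chore costs $x$. The chores of $A_k$ of cost at least $x$ form the common prefix, which costs at most $\tau-x$. So $A_k$ does not block $x$. ∎

In particular, the output of FFD is FFV for its threshold and for every smaller one. Thus monotonicity implies weak monotonicity. Also, the output of HFFD is FFV for the costs and threshold of the last agent, since she is present whenever a chore is skipped. Both facts appear in [7].

By Lemma 1, a collection remains FFV under each of these operations:

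- deleting a bundle together with its chores;
- deleting an unallocated chore;
- deleting all chores below a given cost;
- adding new chores to $A_1$.

## 3 Non-monotonicity below 72/61

**Example 1.** Let $71\le\tau<72$ and $\tau/2<a<36$. Take $n=35$ and the following chores.

| Cost | 37 | $a$ | 23 | 15 | 12 |
|---|---|---|---|---|---|
| Number of chores | 21 | 2 | 24 | 12 | 46 |

The MMS is at most 61. Indeed, put each of the 23 largest chores with two chores of cost 12, and form twelve parts $\{23,23,15\}$.

With threshold $\tau$, FFD succeeds, with the 35 bundles

$$21\times\{37,23\},\quad 2\times\{a,23,12\},\quad \{23,15,15,15\},\quad 2\times\{15,15,15,15\},$$
$$\{15,12,12,12,12\},\quad 8\times\{12,12,12,12,12\}.$$

With the larger threshold $2a<72$, its 35 bundles are

$$21\times\{37,23\},\quad \{a,a\},\quad\{23,23,23\},\quad 3\times\{15,15,15,15\},\quad 9\times\{12,12,12,12,12\}.\tag{1}$$

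One chore of cost 12 is left.

*Proof of Theorem 1(b).* Choose $\tau\in[71,72)$ with $\tau\ge61\alpha$, and give every agent the threshold $\tau$. Let 34 agents have the costs of Example 1. The remaining agent assigns the costs $60,35,12,2,2$ to the five columns. For her, FFD needs 27 bundles, and $21+2+5+2=30$ parts of cost at most 61 suffice. So all thresholds are as required.

The first 21 bundles of HFFD are those of (1). Each costs the exceptional agent 72, so she receives none of them. She alone accepts the next bundle $\{a,a\}$. It costs her 70 and cannot be extended. The other agents then receive the remaining bundles of (1), and one chore is left. ∎

The next lemma lets us adjust the ratio between the threshold and the MMS.

**Lemma 2.** Suppose that FFD succeeds with threshold $\tau$ on an instance with MMS $\mu$. For every $\mu'\in[\mu,\tau]$, we can add chores, cheaper than all existing ones, so that the MMS becomes $\mu'$ and FFD still succeeds.

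*Proof.* Go over the FFD bundles in order. For each bundle with free space, add a batch of equal chores whose total cost is that space. Make them cheaper than all original chores and all chores of earlier batches. FFD places the original chores as before, and fills each bundle with its own batch. The total cost is now $n\tau$, so the MMS is $\tau$.

Next, shrink the smallest new chore continuously to zero and delete it. Repeat until no new chore remains. At every moment, FFD puts each batch into its own bundle and succeeds. The MMS moves continuously from $\tau$ to $\mu$, so at some moment it equals $\mu'$. ∎

*Proof of Theorem 2(b).* Choose $\tau\in[71,72)$ with $\tau\ge61\alpha$. Add $n-35$ chores of cost 61 to Example 1. Each occupies a bundle alone in both runs, and the MMS is still at most 61. Apply Lemma 2 with $\mu'=\tau/\alpha$. FFD succeeds at $\tau=\alpha\mu'$. It still fails at $2a$, because the new chores do not affect the placement of the old ones. ∎

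*Proof of Theorem 2(c).* Suppose that monotonicity fails at some $\alpha'>\alpha$, on an instance with threshold $\tau=\alpha'\mu$. Apply Lemma 2 with $\mu'=\tau/\alpha$, and add all new chores to the first bundle of the incomplete FFV collection. This gives a counter-example at $\alpha$. ∎

## 4 Monotonicity from 72/61 on

### 4.1 The first deviation from FFD

Raising costs may help FFD. However, it never destroys the existence of an incomplete FFV collection.

**Lemma 3.** Let $R'$ be obtained from $R$ by raising costs and adding chores. If $R$ has an incomplete FFV collection with $j$ bundles, then so does $R'$, for the same threshold.

*Proof.* The case $j=0$ is trivial. Otherwise, sort $R$ by nonincreasing cost. Break ties in favor of earlier bundles, with unallocated chores last. Replace the $i$-th chore of $R$ by the $i$-th largest chore of $R'$, which costs at least as much.

The chores with which a bundle blocked a later chore all precede that chore in the ordering. So they still block it. Finally, put the unused chores of $R'$ into the first bundle. ∎

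**Lemma 4.** Suppose that FFD succeeds on $M$ with threshold $\tau$ and $n$ bundles, but some FFV collection of $n$ bundles is incomplete. Then some $M'\subseteq M$ has an FFV collection $A_1,\dots,A_n$ with the following properties.

1. Exactly one chore is unallocated, and its cost $z$ is the smallest in $M'$.
2. Some bundle $A_k$ contains a nonempty set $P$ and a further chore $c$ such that $r:=\tau-v(P)$ satisfies $2z\le r<c\le\min P$.
3. No chore later than $A_k$ has cost in $(r-z,r]$.

*Proof.* Sort $M$ by nonincreasing cost. Let $M'$ be the shortest prefix that has an incomplete FFV collection of $n$ bundles, and let $z$ be its smallest cost. FFD succeeds on $M'$.

Every incomplete FFV collection of $M'$ has property 1. Indeed, if it left a chore of cost $y>z$, we could delete all chores below $y$. If it left two chores of cost $z$, we could delete one. Either step gives a shorter prefix.

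Choose such a collection that agrees with FFD on the longest initial sequence of bundles, say $A_1,\dots,A_{k-1}$. Since FFD succeeds, $k\le n$. Let $R$ be the set of chores remaining after these bundles, and let $D$ be the $k$-th bundle of FFD. Then $A_k$ is lexicographically larger than $D$.

Let $P$ be the longest common prefix of $A_k$ and $D$, and let $c$ be the next chore of $A_k$. FFD skipped $c$, so $c>r=\tau-v(P)$. Every chore costs at most $\tau$, so $P$ is nonempty.

Suppose that $|D\setminus P|\le1$. The chore in $D\setminus P$, if there is one, is cheaper than $c$. So $R\setminus D$ is obtained from $R\setminus A_k$ by raising costs and adding chores. By Lemma 3, it has an incomplete FFV collection with $n-k$ bundles. Placing $A_1,\dots,A_{k-1},D$ in front gives an incomplete FFV collection that agrees with FFD for longer, a contradiction.

Hence $|D\setminus P|\ge2$, and $r\ge2z$. The first chore of $D\setminus P$ is the largest chore of $R$ with cost at most $r$. It leaves room for another chore, so it costs at most $r-z$. This gives property 3. ∎

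### 4.2 Failures

From now on the threshold is 72.

**Definition 3.** A *failure* is a set of chores together with:

- an FFV collection of $n$ *bundles* that leaves exactly one chore unallocated, whose cost $z$ is the smallest;
- a partition of all chores into $n$ *parts*, possibly empty, each of cost at most 61.

A chore is *large* if it costs more than 36. A bundle is *large* if it contains a large chore, and *ordinary* otherwise.

Item (c) below is the domination argument of [1, 7].

**Lemma 5.** Every failure has the following properties.

(a) Every bundle costs more than $72-z$, and $z>11$.

(b) The largest chore of a bundle costs at least as much as every later chore. In an ordinary bundle, so does the second-largest chore. In particular, the large bundles come first.

(c) If a part $Q$ has at most two chores, then we can delete one bundle with its chores, drop the part $Q$, and obtain a failure. Every other part changes only by losing chores, or by having a chore replaced with one that costs no more.

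*Proof.* (a) Every bundle blocks the unallocated chore. So $n(72-z)<61n$.

(b) Let $y$ be a later chore. Since $y\le61$, blocking it requires a chore of cost at least $y$. In an ordinary bundle one such chore is not enough, since it and $y$ cost at most 72 together.

(c) We first arrange that $Q$ lies inside a bundle. If $Q$ consists of the unallocated chore alone, swap it in the partition with any allocated chore.

If $Q=\{x,y\}$, let $A$ be the first bundle that meets $Q$, say $x\in A$. If $y\notin A$, then $A$ blocks $y$. Since $x+y\le61$, the bundle $A$ has a chore other than $x$ that costs at least $y$. Swap it with $y$ in the partition.

In the remaining cases $Q$ already lies inside a bundle. Now delete that bundle and its chores. The part $Q$ becomes empty and can be dropped. ∎

**Definition 4.** A failure is *sparse* if $z\le12$ and every ordinary bundle with a chore in $(15,22]$ has at least two chores above 22.

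A failure is *$r$-tidy*, where $2z\le r<36$, if:

- no ordinary bundle has a chore in $(r-z,r]$;
- one *special* part costs less than 50, and each of its chores costs less than $61-r$;
- every other part has at least three chores.

**Lemma 6.** No failure is sparse or $r$-tidy.

The proof is in Appendix A.

### 4.3 The reduction

*Proof of Theorem 2(a).* Suppose that there is a counter-example. Scale it so that the threshold is 72 and the MMS is at most 61. Lemma 4, together with the MMS partition restricted to $M'$, gives a failure. Let $k,P,c,r$ be as in that lemma. Every chore of $P$ costs more than $r\ge2z>22$, and $v(P)+r=72$. Hence $|P|\le2$.

*Case 1: $|P|=2$.* Then $r<24$ and $z<12$. The bundle $A_k$ has two chores above 22, and by Lemma 5(b) so does every earlier ordinary bundle. Later bundles have no chore in $(r-z,r]$, which contains $(15,22]$. So the failure is sparse, contradicting Lemma 6.

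*Case 2: $P=\{a\}$.* Since $r<c\le a=72-r$, we have $r<36<a$. Thus all ordinary bundles come after $A_k$, and have no chore in $(r-z,r]$.

As $a+c>72$, the chores $a$ and $c$ lie in different parts. Delete $A_k$ with its chores, and merge what remains of these two parts into a special part. Its cost is less than $122-72=50$. Each of its chores costs at most $61-c<61-r$. The result is a failure with $n-1$ bundles.

Now apply Lemma 5(c) as long as some non-special part has at most two chores. We obtain an $r$-tidy failure, contradicting Lemma 6. ∎

*Proof of Theorem 1(a).* The output of HFFD is FFV for the last agent. Her threshold passes the test and is at least $\frac{72}{61}$ times her MMS. By Theorem 2(a), the output is complete. ∎

Note that this argument uses the hypotheses only for the last agent.

## 5 An exact 13/11 approximation

We use the theorem of Yue [13] that FFD succeeds at every threshold of at least $\frac{13}{11}$ times the MMS. The algorithm below is the approximation scheme of [7], with $\epsilon=1/792$.

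*Proof of Theorem 3.* Multiply all costs by 11, so that $U_i:=\frac{13}{11}\mathrm{MMS}_i$ is an integer.

For an integer $\ell\le U_i$, let $\mathrm{Search}(i,\ell)$ be a binary search over the integers from $\ell$ to $\max(\ell,v_i(M))$. It returns a threshold $h$ that passes the test of agent $i$, such that either $h=\ell$ or $h-1$ does not pass. Then $h\ge\mathrm{MMS}_i$, and Yue's theorem gives $h\le U_i$.

Start with $h_i:=\mathrm{Search}(i,1)$ for all $i$, and run HFFD. As long as it fails, let $\omega$ be the last agent, set

$$h_\omega:=\mathrm{Search}\left(\omega,\left\lceil\tfrac{793}{792}h_\omega\right\rceil\right),$$

and run HFFD again.

After a failed run, Theorem 2(a) gives $h_\omega<\frac{72}{61}\mathrm{MMS}_\omega$. Since $\frac{793}{792}\cdot\frac{72}{61}=\frac{13}{11}$, the new lower bound is at most $U_\omega$. So $\mathrm{MMS}_i\le h_i\le U_i$ holds throughout. Each update multiplies a threshold by at least $793/792$, so each agent is updated $O(1)$ times. ∎

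## 6 Future Work

By Theorem 2(c), every $n$ has a critical ratio for monotonicity. We have shown that it is at most $72/61$, with equality for $n\ge35$. We do not know its value for $3\le n\le34$.

From $72/61$ on, one run of FFD decides whether all FFV collections are complete. It would be interesting to know the complexity of this decision at smaller ratios.

## Appendix A: Proof of Lemma 6

We consider three cases. In each, we define integer weights $w$ and count the total weight twice, by parts and by bundles. A bundle is *light* if it weighs less than 60, and then its *loss* is 60 minus its weight. The chores of the bundle under discussion are denoted $x_1\ge x_2\ge\cdots$. Put $L:=72-z$, so that every bundle costs more than $L$.

In an $r$-tidy failure, every chore costs at most $61-2z$. In a sparse failure, we first apply Lemma 5(c) until all parts have at least three chores. This preserves sparseness and gives the same bound. So in all cases:

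$$\text{the chores that share a bundle with a large chore cost more than } 11+z \text{ in total.}\tag{2}$$

In an $r$-tidy failure, each chore of an ordinary bundle is either *medium*, with cost above $r$, or *small*, with cost at most $r-z<36-z$. An ordinary bundle has at least two chores. If it has exactly two, then both are medium, since a medium chore and a small chore cost less than $L$ together.

### A.1 Sparse failures

Here $L\ge60$. Use the following weights.

| Cost | $(11,22]$ | $(22,30]$ | $(30,36]$ | above 36 |
|---|---|---|---|---|
| Weight | 12 | 24 | 30 | 36 |

Every chore costs more than $11/12$ of its weight, and all weights are multiples of 6. So a part weighs at most 66. Weight 66 would require a chore of weight 30 and other chores of total weight 36. These cost more than $30+33>61$. Hence the total weight is at most $60n$.

By (2), a large bundle weighs at least $36+24$. An ordinary bundle with at least two chores above 22 is light only if it consists of two chores, of weights 30 and 24.

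In any other ordinary bundle, at most one chore exceeds 22, and by sparseness all the others cost at most 15. There are three possibilities:

- If $x_1\le15$, the bundle has at least five chores and is not light.
- If $22<x_1\le30$, it has at least four chores and is not light.
- If $x_1>30$, it has at least three chores and weighs at least 54.

So every light bundle is ordinary, has $x_1>30\ge x_2$, and loses at most 6. By Lemma 5(b), there is at most one such bundle. Counting the unallocated chore, the total weight is at least $60n-6+12$, a contradiction.

### A.2 Tidy failures with $z>12$

Write $z=12+t$, so that $L=60-t$. Since $2z\le r<36$, we have $0<t<6$. A chore $x$ gets the weight in the first column whose condition it satisfies.

| Condition | $x>36$ | $x>L/2$ | $x>11+z$ | $x>L/3$ | $x>18$ | $x>L/4$ | otherwise |
|---|---|---|---|---|---|---|---|
| Weight | 36 | 30 | 24 | 20 | 16 | 15 | 12 |

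**Claim 1.** Every part weighs at most 60, and the special part weighs at most 50.

*Proof.* The weights $30,24,20,16,15,12$ imply, respectively, costs of at least

$$30-\tfrac t2,\quad 23+t,\quad 20-\tfrac t3,\quad 18,\quad \max\left(15-\tfrac t4,\,12+t\right)\ge14.4,\quad 12+t.$$

A non-special part with a large chore has exactly two other chores, each below 13. So it weighs 60. If the special part has a large chore, it has at most one other chore, which is below 14. So it weighs at most 48.

Now consider a part without large chores. It has at most five chores. If it weighs at least 61, its sorted weights are coordinatewise at least those of a pattern below with the same length. For three or four chores, the pattern can be chosen with the same first entry.

| Pattern | Cost at least | Pattern | Cost at least |
|---|---|---|---|
| 30, 20, 12 | $62+t/6$ | 24, 15, 12, 12 | $62+11t/4$ |
| 30, 16, 15 | $61.2$ | 20, 20, 12, 12 | $64+4t/3$ |
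| 24, 24, 15 | $61+7t/4$ | 20, 15, 15, 12 | $62+t/6$ |
| 24, 20, 20 | $63+t/3$ | 16, 15, 15, 15 | $61.2$ |
| 30, 12, 12, 12 | $66+5t/2$ | 15, 12, 12, 12, 12 | $63+15t/4$ |

All these costs exceed 61.

The special part has at most four chores. The corresponding patterns for weight at least 51 are the following, and all cost more than 50.

| Pattern | Cost at least | Pattern | Cost at least |
|---|---|---|---|
| 30, 30 | $60-t$ | 20, 20, 12 | $52+t/3$ |
| 30, 24 | $53+t/2$ | 20, 16, 15 | $51.6$ |
| 30, 12, 12 | $54+3t/2$ | 15, 12, 12, 12 | $51+11t/4$ |
| 24, 15, 12 | $50+7t/4$ | | |

This proves the claim. ∎

**Claim 2.** The total loss is at most 21.

*Proof.* By (2), large bundles are not light. Neither are bundles with five or more chores. Medium chores weigh at least 24, since $r\ge2z>11+z$. Small chores cost less than 24. So in a bundle of small chores, two chores cannot block a later one, and every later chore is at most $x_3$. There are four kinds of light bundles.

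*(i) At least two medium chores.* A light bundle of this kind consists of two chores, of weights 30 and 24, and loses 6. It has $r<x_2\le L/2$. By Lemma 5(b), no two-chore bundle follows it, so it is unique.

*(ii) Exactly one medium chore.* By Lemma 5(b), there is at most one such bundle. If it is light, it has exactly three chores. If $w(x_1)=30$, it loses at most 6.

If $w(x_1)=24$, then $r<x_1\le L/2$ and $x_2>L/4$. So the loss is at most 9, and it exceeds 6 only if $x_3\le L/4$. In that event, note that small chores cost less than $L/2-z<18$, so $x_1$ and $x_2$ cannot block one. Hence all later chores are at most $L/4$, and no later bundle is light.

*(iii) Three small chores.* A light bundle of this kind has $x_1>L/3\ge x_3$. No three-chore bundle follows it, so it is unique. If $x_2>L/3$, it weighs at least 52. Otherwise, $x_2+x_3>L-(36-z)=36$ gives $x_2>18$ and $x_3>16$, so it weighs at least 51. The loss is at most 9.

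If this kind occurs, then $r\ge x_1+z>L/2$. A bundle of kind (ii) would then weigh at least $30+20+12$, by Lemma 5(b). So kinds (i) and (ii) lose nothing.

*(iv) Four small chores.* A light bundle of this kind has $x_1>L/4\ge x_4$, and loses at most 9.

Suppose that another four-chore bundle follows it, with largest chore $y>L/4$. Then $x_4<y\le x_3$, and blocking gives $x_1+x_2+x_3+y>72$. So $x_1>18$, and the weight is at least $16+15+15+12=58$. Since the bundle is light, $x_3\le18$. All later chores are then at most 18, so this situation occurs at most once.

Thus kind (iv) loses at most 11 in total. It loses at most 9 if no small chore exceeds 18.

We now add up. If $r\ge L/2$, then kind (i) does not occur and kind (ii) loses at most 6. The total is at most $\max(6,9)+11=20$.

If $r<L/2$, then small chores are below 18 and kind (iii) does not occur. Kinds (ii) and (iv) together lose at most 15, so the total is at most $6+15=21$. ∎

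By Claim 1, the total weight is at most $60n-10$. By Claim 2, counting the unallocated chore, it is at least $60n-21+12$. This is a contradiction.

### A.3 Tidy failures with $z\le12$

Every bundle now costs more than 60, and small chores cost less than 25. By A.1 the failure is not sparse. So some ordinary bundle has a chore $u\in(15,22]$ and at most one chore above 22. Since $r>22$, the chore $u$ is small, and therefore $r>15+z$.

Let $Z$ be the last bundle with a chore above 12, and let $\pi_0$ be its largest chore. Define

$$\pi:=\min(\pi_0,\,14.4)>12,\qquad \beta:=\min(24,\;2\pi+11-z)>23.$$

Chores that are not large get the following weights.

| Cost | Weight | Cost | Weight |
|---|---|---|---|
| $[z,\pi)$ | 11 | $(20,22]$ | 20 |
| $[\pi,\,18-\pi/4]$ | 12 | $(22,\,11+z]$ | 21 |
| $(18-\pi/4,\,15]$ | 13 | $(11+z,\,23]$ | 22 |
| $(15,16]$ | 15 | $(23,\beta]$ | 23 |
| $(16,18]$ | 16 | $(\beta,\,15+z]$ | 24 |
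| $(18,20]$ | 18 | $x\in(15+z,\,36]$ | $\lceil x\rceil-1$ |

The special part has no large chore, since $61-r<35$. So every large chore $a$ lies in a part $\{a,p,q\}$ with $q\le p<14$. The chores $p$ and $q$ weigh 11 or 12, and we set

$$w(a):=60-w(p)-w(q)\ge36.$$

The *excess* of a non-large chore $x$ is $x-w(x)$. It is positive, except for chores in $(\beta,24]$, which we call *promoted*. A promoted chore costs more than $2\pi+11-z>35-z$.

**Claim 3.** Every part weighs at most 60, and the special part weighs at most 49.

*Proof.* Parts with a large chore weigh 60 by definition. Consider a nonempty part without one. It has at most two promoted chores. If it has none, its weight is an integer smaller than its cost, and we are done.

Suppose that it has two promoted chores. If it is special, it has no further chore and weighs 48. Otherwise, the remaining cost is less than

$$61-2(2\pi+11-z)\le63-4\pi<18-\pi/4.$$

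So there is just one further chore, and it weighs at most 12.

Suppose that it has exactly one promoted chore. Put $W=26$ if the part is special, and $W=37$ otherwise. We must show that the other chores weigh less than $W$. They cost less than $W+(z-11)\le W+1$, so they weigh at most $W$. If they weigh exactly $W$, their total excess is less than $z-11$.

Chores of weight $11,13,21,22$ or $26$ have excess at least $z-11$. So only the weights

$$12,\ 15,\ 16,\ 18,\ 20,\ 23,\ 24,\ 27,\ 28,\ \dots,\ 35$$

can occur. Neither 26 nor 37 is a sum of such numbers, even with repetitions. ∎

**Claim 4.** No large bundle is light.

*Proof.* This is clear for a bundle with two large chores. Let $a$ be the only large chore of a bundle, and let $\{a,p,q\}$ be its part, with $q\le p$. We show that the rest of the bundle weighs at least $w(p)+w(q)$. The rest costs more than $L-a\ge11+p+q-z$.

Suppose that the rest is a single chore. It exceeds $11+z$, so it weighs at least 22. If $p\ge\pi$, it exceeds 23 and weighs at least 23. If also $q\ge\pi$, it exceeds $\beta$ and weighs at least 24. This suffices in each case.

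Suppose that the rest has at least two chores. It weighs at least 22, which suffices if $p<\pi$. Otherwise $\pi=\pi_0<14$, so $Z$ is a later bundle, and our bundle blocks $\pi$. The chores of the rest that cost at least $\pi$ therefore total more than $72-\pi-a\ge11+q>22$. Either there are two of them, or there is one of weight at least 21. In both cases the rest weighs at least 24. ∎

**Claim 5.** The total loss of the ordinary bundles is at most 21.

*Proof.* In an ordinary bundle, every chore has excess below 3.4. A chore above 15 has excess at most 2, and a medium chore has excess at most 1. Consequently:

$$\text{if } x_1+x_2>40, \text{ then } x_1 \text{ and } x_2 \text{ have total excess below } 4.4.\tag{3}$$

Indeed, either both exceed 15, or $x_1>25$ is medium. Bundles with six or more chores are not light. We go over the other sizes.

*Two chores.* Both are medium, so the loss is at most 1. A light bundle has $x_2\le30$. By Lemma 5(b), no two-chore bundle follows it, so it is unique.

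*Three chores.* By (3), the total excess is below 7.8. So the weight is at least 53, and the loss is at most 7. A light bundle has $x_3\le20$. Suppose that another three-chore bundle follows it, with largest chore $y>20$. Then $x_3<y\le x_2$, and blocking gives $x_1+x_2+y>72$. There are three possibilities:

- If $x_2$ is medium, the weight is at least $26+26+11$.
- If only $x_1$ is medium, then $x_1>r\ge x_2+z>31$. The weight is at least $31+20+11$.
- If $x_1$ is small, then $24<x_1<25$ and $x_2>23.5$. By Lemma 5(b), the chore $u$ is later than this bundle. As $x_1+x_2+u<72$, blocking $u$ requires $x_3\ge u$. The weight is at least $24+23+15$.

Each possibility contradicts lightness. So at most one three-chore bundle is light.

*Four chores.* We first show that in a light bundle, every later chore is at most $x_4$. Otherwise, some later chore is blocked by $\{x_1,x_2\}$ or by $\{x_1,x_2,x_3\}$. Then $x_1+2x_2>72$ or $x_1+x_2+2x_3>72$. It follows that one of these holds:

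- $x_1+x_2>42$. By (3), the weight is at least $38+11+11$.
- $x_3>15$ and $x_1+x_2+x_3>54$. The weight is at least $49+11$.

Both contradict lightness. A light bundle also has $x_4\le15$, so no four-chore bundle follows it, and it is unique. Since $x_1>15$, it loses at most 12. If it is not $Z$, then it precedes $Z$, so $x_4\ge\pi_0$ and it loses at most 9.

*Five chores.* Such a bundle has a chore above 12, so it is $Z$ or precedes $Z$. If it is $Z$, it weighs at least $12+44$ and loses at most 4.

Otherwise it blocks $\pi_0$. Let $j$ be the number of its chores of cost at least $\pi_0$. Each of these weighs at least 12. We have $x_1\ge\pi_0$ and $jx_1+\pi_0>72$.

- If $j=5$, the weight is at least 60.
- If $j=4$, then $x_1>\max(14.4,\,18-\pi_0/4)=18-\pi/4$. The weight is at least $13+36+11$.
- If $j\le3$, then $x_1>18$. The weight is at least $18+44$.

So the only five-chore bundle that can be light is $Z$.

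Bundles of four and five chores therefore lose at most $\max(12,\,9+4)=13$ together. The total loss is at most $1+7+13=21$. ∎

By Claim 3, the total weight is at most $60n-11$. By Claims 4 and 5, counting the unallocated chore, it is at least $60n-21+11$. This contradiction completes the proof of Lemma 6. ∎
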